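# Sparsity of OD Matrix Estimates from Several Periods of Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Traffic passes from a set $I$ of input channels to a set $J$ of output channels according to a matrix of independent Poisson flows, and only the channel totals are recorded. We ask how many origin-destination (OD) pairs receive a positive maximum likelihood estimate when $T\ge 2$ independent periods are pooled. We answer this in heavy traffic: $I$, $J$ and $T$ are fixed, and the true matrix, whose support is connected, is multiplied by a factor tending to infinity. With probability tending to one, the support of every local maximum of the exact likelihood is independent in the matroid of rank-$T$ matrix completion. For $T\le\min(|I|,|J|)$ it therefore has at most $T(|I|+|J|-T)$ cells. The same holds for the limit of the EM algorithm from almost every starting point. With probability bounded away from zero, the count is attained to within $T-1$. A strictly positive estimate has non-vanishing probability if and only if $T\ge\min(|I|,|J|)$.

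Key words: OD matrix estimation, EM algorithm, maximum likelihood, matrix completion, bipartite rigidity.

AMS Subject Classification: Primary 62H12, Secondary 90B06, 52C25.

## 1 Introduction

Suppose that the number $Y_{ij}$ of vehicles entering a system on channel $i\in I$ and leaving it on channel $j\in J$ during one period is Poisson with mean $\lambda_{ij}$. These numbers are independent, and only the row and column sums of $Y$ are observed. Vanderbei and Iannone [13] studied the estimation of $\Lambda=(\lambda_{ij})$ from one such period. They showed that each extreme point of the polytope of matrices with the observed sums is a fixed point of the EM algorithm, and that the natural interior fixed point is not a local maximum of the likelihood. An extreme point has at most $|I|+|J|-1$ positive entries, so such an estimate declares most routes unused. At the end of their report they mention that pooling several periods improves matters.

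This suggests a question. *How many routes can the maximum likelihood estimate declare used after $T$ periods, and how many periods must pass before it can declare them all used?*

A natural guess is that each period pays for $|I|+|J|-1$ positive entries. A square matrix could then be filled after about $|I|/2$ periods. We show that in heavy traffic the periods overlap more than this, and that they do so exactly as the rank-one terms of a matrix of rank $T$ overlap. Fix $I$, $J$ and $T\ge2$, and let the true matrix be $M\Theta$, where $\Theta$ has connected support and $M\to\infty$. We prove the following.

- With probability tending to one, every local maximum of the likelihood is supported on a set of cells in which the entries of a matrix of rank $T$ are algebraically independent. If $T<\min(|I|,|J|)$, it has at least $(|I|-T)(|J|-T)$ zeros, even when every true flow is large.
- If $T<\min(|I|,|J|)$, then with probability bounded away from zero every local maximum has at most $T-1$ more zeros than this. If $T\ge\min(|I|,|J|)$, then with probability bounded away from zero no local maximum has a zero.
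- The EM algorithm converges from every positive starting matrix. With probability tending to one, the data are such that, for almost every start, its limit obeys the same restriction on the support.

Likelihood inference from repeated Poisson counts goes back to Vardi [14]; see also [7]. We know of no earlier description of the support of the estimate. The closest result is for a different model. Wipf and Rao [15] showed that the local optima of a Gaussian variance-component likelihood are attained at sparse points, by moving in directions that freeze the quadratic term and leave only a log-determinant. We borrow that idea. The Poisson likelihood has no such splitting, so we must control its curvature up to the boundary of the parameter space, and we must rule out local maxima at which the Gaussian approximation breaks down. For positive $\Lambda$, Gaussian asymptotics of the one-period likelihood appear in [12, 4]. The matroid that arises is that of [11, 9, 8]. Rigidity also governs the existence of maximum likelihood estimates in Gaussian graphical models [6, 2]. In our problem the estimate always exists, and rigidity constrains its support.

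Section 2 sets up the likelihood and isolates the properties of the data that we use. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the EM algorithm and Section 6 gives an example. We first fix notation.

### 1.1 Notations and Definitions

Assume $|I|,|J|\ge2$ and let $V$ be the disjoint union of $I$ and $J$. We regard a *cell* $e=(i,j)$ as an edge of the complete bipartite graph on $V$. A set of cells is *connected* if it connects all of $V$. Write $1_S$ for the indicator vector of $S\subseteq V$, and put $b(S)=\sum_{v\in S}b_v$. For $e=(i,j)$, a vector $u\in\mathbb R^V$ and a matrix $\Lambda$, let
$$
a_e=1_i-1_j,\qquad \nabla_eu=u_i-u_j,\qquad |\Lambda|=\sum_e\lambda_e,
$$
$$
A\Lambda=\sum_e\lambda_ea_e,\qquad D_\Lambda u=\sum_e\lambda_e(\nabla_eu)\,a_e .
$$
Thus $A\Lambda$ lists the row sums and the negatives of the column sums, and $D_\Lambda$ is the weighted Laplacian. Note that $\langle u,A\Lambda\rangle=\sum_e\lambda_e\nabla_eu$.

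A *cut* is a nonempty proper subset $S$ of $V$. Its *weight* in a matrix $\Lambda\ge0$ is the sum of $\lambda_e$ over the cells with exactly one end in $S$. This is at least $|(A\Lambda)(S)|$. We let $\sigma(\Lambda)$ denote the smallest weight of a cut.

A set $G$ of cells is *$T$-dependent* if, for every choice of vectors $x_i,y_j\in\mathbb R^T$, there is a matrix $\Delta=(\delta_{ij})\ne0$ supported in $G$ such that
$$
\sum_j\delta_{ij}y_j=0\quad(i\in I),\qquad \sum_i\delta_{ij}x_i=0\quad(j\in J). \tag{1.1}
$$
Otherwise $G$ is *$T$-independent*. By the Jacobian criterion, this means that the entries in $G$ of a matrix of rank at most $T$ satisfy no polynomial relation [11, 9]. The $1$-independent sets are the forests.

If $G$ is $T$-independent, and $I_0\subseteq I$ and $J_0\subseteq J$ each have at least $T$ elements, then
$$
|G\cap(I_0\times J_0)|\le T(|I_0|+|J_0|-T). \tag{1.2}
$$
Indeed, the solutions of (1.1) supported in $I_0\times J_0$ form a space of dimension at least $(|I_0|-T)(|J_0|-T)$. So $G$ must omit at least that many cells of $I_0\times J_0$.

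## 2 Maximum Likelihood over Several Periods

In period $t=1,\dots,T$ we observe $b^t=AY^t$, where the tables $Y^t$ are independent. The likelihood is
$$
L(\Lambda)=\prod_{t=1}^Tp_\Lambda(b^t),\qquad p_\Lambda(b)=\exp(-|\Lambda|)\sum_{AR=b}\ \prod_e\frac{\lambda_e^{r_e}}{r_e!},
$$
where $R$ runs over nonnegative integer matrices. It attains its maximum on $\mathbb R_+^{I\times J}$, since it tends to zero at infinity. It is positive at every local maximum, since it is positive at every positive matrix.

Where $L>0$, put
$$
\pi_e(\Lambda)=\frac1T\sum_t\frac{p_\Lambda(b^t-a_e)}{p_\Lambda(b^t)}.
$$
Direct computation gives $\partial\log L/\partial\lambda_e=T(\pi_e-1)$. It also shows that the EM operator [3] is
$$
f(\Lambda)_e=\frac1T\sum_t\mathbf E_\Lambda[Y_e\mid AY=b^t]=\lambda_e\pi_e(\Lambda). \tag{2.1}
$$
Call $\Lambda\geq 0$ *stationary* if $L(\Lambda)>0$ and $\pi_e(\Lambda)\le1$ for all $e$, with equality when $\lambda_e>0$. Every local maximum is stationary.

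Let $\bar b$ be the average of the $b^t$, and let $N=\bar b(I)$ be the average number of vehicles. A stationary matrix is fixed by $f$, and so it satisfies $A\Lambda=\bar b$ and $|\Lambda|=N$.

We shall rescale rows and columns. For $u\in\mathbb R^V$, let $\Lambda^u$ have entries $\lambda_e\exp(\nabla_eu)$. Then
$$
p_\Lambda(b)=\exp\big(|\Lambda^u|-|\Lambda|-\langle u,b\rangle\big)\,p_{\Lambda^u}(b). \tag{2.2}
$$

Our arguments are deterministic once the data look like heavy Poisson traffic. Let
$$
\rho=\max_{t,v}|b^t_v-\bar b_v|
$$
be the size of the fluctuations. We say that the data are *$(K,H)$-regular* if:

- **(R1)** $|\bar b_v|\ge N/K$ for every $v\in V$;
- **(R2)** $\sqrt N/K\le\rho\le N/H$;
- **(R3)** $\max_t|b^t(S)-\bar b(S)|\ge\rho/K$ for every cut $S$;
- **(R4)** $|b^t(S)|\ge H$ for every cut $S$ and every $t$.

By the *heavy-traffic model* we mean that $I$, $J$ and $T\ge2$ are fixed, the true matrix is $M\Theta$ for a fixed $\Theta\ge0$ with connected support, and $M\to\infty$. We normalize $|\Theta|=1$.

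**Lemma 1** *In the heavy-traffic model, for every $\varepsilon>0$ there is a $K$ with the following property. For every $H$, the data are $(K,H)$-regular with probability at least $1-\varepsilon$ for all large $M$.*

**Proof.** The vectors
$$
\xi^t=(b^t-MA\Theta)/\sqrt M \tag{2.3}
$$
converge in law to independent normal vectors with covariance $D_\Theta$. Because the support of $\Theta$ is connected, these are nondegenerate on the hyperplane of vectors summing to zero.

In probability, $N/M\to1$ and $\bar b/M\to A\Theta$, and $A\Theta$ has no zero coordinate. Since $T\ge2$, the variables $\rho/\sqrt M$ and $\max_t|b^t(S)-\bar b(S)|/\sqrt M$ converge jointly in law to almost surely positive limits. This gives (R1)–(R3).

A failure of (R4) confines some $\xi^t(S)$ to a prescribed interval of length $2H/\sqrt M$. The limit law is continuous, so the probability of this tends to zero. $\square$

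## 3 The Support of a Local Maximum

**Theorem 2** *Let $T\ge2$. For every $K$ there is an $H$, depending only on $K$, $|I|$, $|J|$ and $T$, such that the following holds for all $(K,H)$-regular data. If $\Lambda$ is stationary and its support is $T$-dependent, then there is a matrix $\Delta$, supported in the support of $\Lambda$, with*
$$
\frac{d^2}{ds^2}\log L(\Lambda+s\Delta)\Big|_{s=0}>0 .
$$
*In particular, every local maximum of $L$ has $T$-independent support.*

Combining this with Lemma 1 and (1.2), we obtain:

**Corollary 3** *In the heavy-traffic model, with probability tending to one, every local maximum of $L$ has $T$-independent support. If $T\le\min(|I|,|J|)$, it has at most $T(|I|+|J|-T)$ positive entries, and no $(T+1)\times(T+1)$ submatrix of it is positive.*

The proof of the theorem rests on two lemmas. The first concerns a single period whose counts equal their expectations. It allows the entries of $\Lambda$ to vanish or to have very different sizes.

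**Lemma 4** *Let $\Lambda\ge0$ be such that $b=A\Lambda$ is an integer vector, and put $\sigma=\sigma(\Lambda)$. There are constants $\sigma_0$ and $C$, depending only on $|I|$ and $|J|$, such that the following hold when $\sigma\ge\sigma_0$.*

*(a) We have $p_\Lambda(b)>0$, and $|p_\Lambda(b-a_e)/p_\Lambda(b)-1|\le C/\sigma$ for every cell $e$.*

*(b) Suppose also that $|\Lambda|^2\le\sigma^{5/2}/C$. If $\Delta\neq0$ is supported in the support of $\Lambda$ and $A\Delta=0$, then*
$$
\frac{d^2}{ds^2}\log p_{\Lambda+s\Delta}(b)\Big|_{s=0}>0 .
$$

**Proof.** Constants in this proof depend only on $|I|$ and $|J|$.

Let $\tau$ be a spanning tree of maximum weight for $\Lambda$. Each $e'\in\tau$ is a heaviest cell across the cut obtained by deleting it from $\tau$, so $\lambda_{e'}\ge\sigma/(|I||J|)$. Moreover $\lambda_{e'}\ge\lambda_e$ whenever $e'$ lies on the path in $\tau$ joining the ends of $e$.

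For $\theta\in\mathbb R^V$, taken modulo constants, write $\theta_e=\nabla_e\theta$ and use the coordinates
$$
g=\big(\sqrt{\lambda_{e'}}\,\theta_{e'}\big)_{e'\in\tau}.
$$
Each $\theta_e$ is a signed sum of the $\theta_{e'}$ along its path. Hence
$$
|\theta_e|\le C|g|/\sqrt\sigma,\qquad |g|^2\le Q(g):=\sum_e\lambda_e\theta_e^2\le C|g|^2. \tag{3.1}
$$

The vectors $a_{e'}$, $e'\in\tau$, are a basis of the lattice of integer vectors summing to zero. By Fourier inversion, $p_\Lambda(b)$ is therefore a positive multiple of $\int_\Omega\phi\,dg$, where $\Omega=\{g:|\theta_{e'}|\le\pi\text{ for all }e'\in\tau\}$ and
$$
\phi=\exp\Big(\sum_e\lambda_e\big(\exp(\mathrm i\theta_e)-1-\mathrm i\theta_e\big)\Big).
$$
Keeping only the cells of $\tau$ gives $|\phi|\le\exp(-2|g|^2/\pi^2)$ on $\Omega$. By (3.1), the exponent of $\phi$ differs from $-Q/2$ by at most $\sum_e\lambda_e|\theta_e|^3/6\le C|g|^3/\sqrt\sigma$. Therefore
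$$
|\phi-\exp(-Q/2)|\le C\sigma^{-1/2}|g|^3\exp(-2|g|^2/\pi^2)\quad\text{on }\Omega .
$$

The box $\Omega$ contains the ball of radius $\sqrt\sigma/C$ about the origin, and $\int\exp(-Q/2)\,dg\ge1/C$. So for large $\sigma$ we have $p_\Lambda(b)>0$, and every function with $|h(g)|\le C(1+|g|)^6$ satisfies
$$
[h]:=\frac{\int_\Omega h\phi\,dg}{\int_\Omega\phi\,dg}=\mathbf Eh(\mathsf g)+O(\sigma^{-1/2}). \tag{3.2}
$$
Here $\mathsf g$ is normal, with density proportional to $\exp(-Q/2)$.

The ratio in (a) equals $[\exp(\mathrm i\theta_e)]=1+\mathrm i[\theta_e]+O(1/\sigma)$. Applying (3.2) to the linear function $\sqrt\sigma\,\theta_e$ gives $[\theta_e]=O(1/\sigma)$. This proves (a).

For (b), normalize $\max_e|\delta_e|=1$ and put $F=\sum_e\delta_e\exp(\mathrm i\theta_e)$. Since $A\Delta=0$, we have $\sum_e\delta_e=0$ and $\sum_e\delta_e\theta_e=0$. Replacing $\Lambda$ by $\Lambda+s\Delta$ thus multiplies $\phi$ by $\exp(sF)$, and the second derivative equals $[F^2]-[F]^2$. Furthermore,
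$$
\sigma F=-\tfrac12\sigma q(g)+O(|g|^3\sigma^{-1/2}),\qquad q(g)=\sum_e\delta_e\theta_e^2,\qquad |\sigma q(g)|\le C|g|^2 .
$$
By (3.2),
$$
\sigma^2\big([F^2]-[F]^2\big)=\tfrac14\sigma^2\operatorname{Var}q(\mathsf g)+O(\sigma^{-1/2}). \tag{3.3}
$$

Write $q(g)=g^{\mathsf T}Bg$ with $B$ symmetric. The covariance $\Sigma$ of $\mathsf g$ has eigenvalues at least $1/C$, so
$$
\operatorname{Var}q(\mathsf g)=2\operatorname{tr}(B\Sigma B\Sigma)\ge\|B\|^2/C .
$$
The bilinear form of $q$ takes the value $-\delta_{ij}$ on the pair $\theta=1_i$, $\theta=1_j$. Both of these vectors have $|g|^2\le|\Lambda|$. Hence $\|B\|\ge1/|\Lambda|$.

The first term on the right of (3.3) is thus at least $\sigma^2/(C|\Lambda|^2)$. Under the hypothesis of (b), with a large enough constant there, it exceeds the error term. $\square$

To use Lemma 4, we must know that a stationary matrix has no light cut. This does not follow from the margins. If $|I|=|J|$ and the expected channel totals are all equal, for example, there are nearly diagonal matrices with $A\Lambda=\bar b$. The next lemma excludes them by using the optimality conditions at every cell, including the cells outside the support.

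**Lemma 5** *For every $K$ there are $H_0$ and $C$, depending only on $K$, $|I|$, $|J|$ and $T$, with the following property. If the data are $(K,H)$-regular with $H\ge H_0$, and $\Lambda$ is stationary, then there are $u^1,\dots,u^T\in\mathbb R^V$ such that the matrices $\Lambda^t=\Lambda^{u^t}$ satisfy $A\Lambda^t=b^t$ and:*

*(a) $\sigma(\Lambda^t)\ge N/C$ and $|\Lambda^t|\le CN$;*

*(b) $|\nabla_eu^t|\le C\rho/N$ for every cell $e$;*

*(c) $\sum_t\exp(\nabla_eu^t)-T\le C/N$ for every cell $e$, and the left side is at least $-C/N$ if $\lambda_e>0$.*

**Proof.** Since $p_\Lambda(b^t)>0$, some table $R$ supported in the support of $\Lambda$ has $AR=b^t$. By (R4), the support of $R$ is connected. Hence the function
$$
u\mapsto|\Lambda^u|-\langle u,b^t\rangle=\sum_e\big(\lambda_e\exp(\nabla_eu)-r_e\nabla_eu\big)
$$
tends to infinity as $u$ does, modulo constants. Its minimizer $u^t$ satisfies $A\Lambda^t=b^t$.

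Put $\sigma=\min_t\sigma(\Lambda^t)$. By (R4), $\sigma\ge H$. From (2.2) and Lemma 4(a),
$$
T\pi_e(\Lambda)=\sum_t\exp(\nabla_eu^t)\,\big(1+O(1/\sigma)\big).
$$
Stationarity therefore gives
$$
\sum_t\exp(\nabla_eu^t)-T\le C/\sigma\quad\text{for all }e, \tag{3.4}
$$
and the left side is at least $-C/\sigma$ when $\lambda_e>0$.

We now show that the scalings are close to trivial. Let
$$
\psi(x)=\exp(x)-1-x,\qquad h=\sum_tu^t,\qquad U=\max_{e,t}|\nabla_eu^t| .
$$
Then (3.4) reads
$$
\sum_t\psi(\nabla_eu^t)+\nabla_eh\le C/\sigma .
$$
Multiply this by $\gamma_e=|\bar b_i\bar b_j|/N$, where $e=(i,j)$, and sum over all cells. The matrix $\Gamma=(\gamma_e)$ has $A\Gamma=\bar b$, and its entries are at least $N/K^2$ by (R1). Since $\psi(x)\ge\frac14\min(x^2,|x|)$, we obtain
$$
\frac N{4K^2}\min(U^2,U)\le\frac{CN}\sigma-\langle h,\bar b\rangle . \tag{3.5}
$$

The inequality $x\exp(x)\ge\exp(x)-1$ gives
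$$
\sum_t\langle u^t,b^t\rangle=\sum_{t,e}\lambda_e\exp(\nabla_eu^t)\nabla_eu^t\ge\sum_t\big(|\Lambda^t|-|\Lambda|\big)=0 .
$$
Each $b^t-\bar b$ sums to zero, and each $u^t$ has oscillation at most $2U$. Consequently
$$
-\langle h,\bar b\rangle\le\sum_t\langle u^t,b^t-\bar b\rangle\le C\rho U .
$$
Substituting in (3.5) yields $\min(U^2,U)\le C/\sigma+CU\rho/N$. Both $1/\sigma$ and $\rho/N$ are at most $1/H$. For large $H$ this forces $U\le1$, and then
$$
U\le C\big(\sigma^{-1/2}+\rho/N\big). \tag{3.6}
$$

Because $U\le1$, corresponding entries of $\Lambda$ and $\Lambda^t$ agree within a factor of $3$. So $|\Lambda^t|\le3N$, and some cut $S$ has weight at most $3\sigma$ in $\Lambda$. Now
$$
b^t-\bar b=\sum_e\lambda_e\big(\exp(\nabla_eu^t)-1\big)a_e, \tag{3.7}
$$
and therefore $|b^t(S)-\bar b(S)|\le6U\sigma$. By (R3) and (3.6),
$$
\rho\le C\big(\sqrt\sigma+\sigma\rho/N\big).
$$
Thus either $\sigma\ge\rho^2/C$ or $\sigma\ge N/C$. By (R2), we have $\sigma\ge N/C$ in both cases. This proves (a). Then (3.6) and (R2) give (b), and (3.4) gives (c). $\square$

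**Proof of Theorem 2.** Take $u^t$ from Lemma 5, and put
$$
x_i=\big(\exp(u^t_i)\big)_{t=1}^T,\qquad y_j=\big(\exp(-u^t_j)\big)_{t=1}^T .
$$
Since the support of $\Lambda$ is $T$-dependent, it carries a nonzero solution $\Delta$ of (1.1). Let $\Delta^t$ have entries $\delta_e\exp(\nabla_eu^t)$. The $t$-th coordinates of the equations (1.1) say precisely that $A\Delta^t=0$.

By (2.2), the functions
$$
s\mapsto\log p_{\Lambda+s\Delta}(b^t)\qquad\text{and}\qquad s\mapsto\log p_{\Lambda^t+s\Delta^t}(b^t)
$$
differ by an affine function. We have $N\ge H$ by (R4). So for large $H$, Lemma 5(a) shows that each $\Lambda^t$ satisfies the hypotheses of Lemma 4(b). Each of the $T$ periods therefore contributes a positive second derivative.

Finally, $\Lambda+s\Delta\ge0$ for small $s$ of either sign, so $\Lambda$ is not a local maximum. $\square$

**Remark:** The proof explains why $T(|I|+|J|-1)$ is the wrong count. Each period does impose $|I|+|J|-1$ independent conditions on $\Delta$. But for $t\ne t'$ the equation $\sum_{i,j}\delta_{ij}x_{i,t}\,y_{j,t'}=0$ follows both from period $t$ and from period $t'$. These $T(T-1)$ repetitions account for the difference.

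## 4 Local Maxima with Large Support

We now show that Corollary 3 is close to best possible for every admissible true matrix.

**Theorem 6** *In the heavy-traffic model there is a $p>0$ such that, for all large $M$, the following holds with probability at least $p$.*

*(a) If $T\ge\min(|I|,|J|)$, every local maximum of $L$ has all its entries positive.*

*(b) If $T<\min(|I|,|J|)$, every local maximum of $L$ has at least $T(|I|+|J|-T)-(T-1)$ positive entries.*

The idea is to prescribe fluctuations that are a large multiple of $\sqrt M$. Stationarity then reduces to a system that we can solve.

Put $\beta=A\Theta$, and let $w=(w^1,\dots,w^T)$ be vectors in $\mathbb R^V$. A *solution* for $w$ consists of a matrix $P\ge0$, vectors $v=(v^1,\dots,v^T)$ in $\mathbb R^V$ and a vector $\eta\in\mathbb R^V$ such that
$$
AP=\beta,\qquad D_Pv^t=w^t,\qquad s_e:=\sum_t(\nabla_ev^t)^2+\nabla_e\eta\le0,\qquad P_es_e=0, \tag{4.1}
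$$
for all $t$ and $e$.

**Lemma 7** *Let $(P^*,v_*,\eta_*)$ be a solution for $w$, with slacks $s^*_e$, and suppose that $P^*$ has connected support. Then every solution $(P,v,\eta)$ for $w$ satisfies $D_Pv^t_*=w^t$ for all $t$, and $P_e=0$ whenever $s_e^*<0$.*

**Proof.** Put $\mathcal E_P(v)=\sum_{t,e}P_e(\nabla_ev^t)^2$ and $\langle w,v\rangle=\sum_t\langle w^t,v^t\rangle$. Then $\mathcal E_P(v)=\langle w,v\rangle$ and $\mathcal E_{P^*}(v_*)=\langle w,v_*\rangle$. Expanding the squares and using $AP=AP^*$, we find
$$
\begin{aligned}
\mathcal E_P(v-v_*)+\mathcal E_{P^*}(v-v_*)&=\mathcal E_P(v_*)-\mathcal E_{P^*}(v_*)+\mathcal E_{P^*}(v)-\mathcal E_P(v)\\
&=\sum_eP_es^*_e+\sum_eP^*_es_e .
\end{aligned}
$$
The left side is nonnegative and each term of the last line is nonpositive, so all of them vanish. Hence $P_es_e^*=0$. Since $P^*$ has connected support, each $v^t-v^t_*$ is constant. $\square$

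**Lemma 8** *Suppose that each $w^t$ sums to zero, that $\sum_tw^t=0$, and that $\max_t|w^t(S)|>0$ for every cut $S$. Suppose also that in every solution for $w$ the matrix $P$ has at least $\ell$ positive entries. Then, with probability bounded away from zero as $M\to\infty$, every local maximum of $L$ has at least $\ell$ positive entries.*

**Proof.** We claim that for some integer $k$ the conclusion holds for all data satisfying
$$
M\ge k^4,\qquad \max_t|\xi^t-kw^t|<1,\qquad \min_{t,S}|b^t(S)|\ge k, \tag{4.2}
$$
where $\xi^t$ is given by (2.3). This suffices. For fixed $k$, the probability of the second condition has a positive limit, and that of the third tends to one.

Suppose the claim fails. For each $k$, choose data satisfying (4.2) and a local maximum $\Lambda$ with fewer than $\ell$ positive entries. Put $r=k\sqrt M$. As $k\to\infty$,
$$
\bar b/N\to\beta,\qquad (b^t-\bar b)/r\to w^t,\qquad r/N\to0,\qquad N/r^2\to0 .
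$$
Hence the data are $(K,H)$-regular with $K$ fixed and $H\to\infty$, and $\rho=O(r)$.

Take $u^t$ from Lemma 5, normalized to vanish at a fixed vertex. By part (b) of that lemma we may pass to a subsequence along which $\Lambda/N\to P$ and $(N/r)u^t\to v^t$. Then $AP=\beta$, and dividing (3.7) by $r$ gives $D_Pv^t=w^t$.

Let $\eta_k=2(N/r)^2\sum_tu^t$. Multiplying Lemma 5(c) by $2(N/r)^2$ gives
$$
\sum_t(\nabla_ev^t)^2+\nabla_e\eta_k\le o(1),
$$
and the left side is also at least $-o(1)$ on the support of $\Lambda$. That support is connected, so $\eta_k$ is bounded. Any limit point $\eta$ makes $(P,v,\eta)$ a solution.

Thus $P$ has at least $\ell$ positive entries. So does $\Lambda$ for large $k$ in the subsequence, which is a contradiction. $\square$

**Proof of Theorem 6.** Write $m_i=\beta_i$ and $n_j=-\beta_j$. In each case we choose a matrix $P^*$ with $AP^*=\beta$, and vectors $z^1,\dots,z^d\in\mathbb R^V$ with $d\le T-1$. Let $O$ be a $T\times d$ matrix with orthonormal columns that each sum to zero, and put
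$$
v_*^t=\sum_\nu O_{t\nu}z^\nu,\qquad w^t=D_{P^*}v^t_* .
$$
Then $\sum_tw^t=0$ and $\sum_t(\nabla_ev^t_*)^2=\sum_\nu(\nabla_ez^\nu)^2$. The cut condition in Lemma 8 says that, for each cut $S$, some $\langle1_S,D_{P^*}z^\nu\rangle$ is nonzero.

We use two facts. First, $D_P1_I=AP$. Second, for a vertex $x\in V$, the number $\langle1_S,D_P1_x\rangle$ is, up to sign, the total weight of the cells that join $x$ to the other side of the cut.

*(a)* By symmetry, assume $|I|\le T$. Let $P^*_{ij}=m_in_j$, let $i_1,\dots,i_d$ be all the rows but one, and put
$$
z^\nu=1_{i_\nu}+c\,1_I .
$$
The numbers $\langle1_S,D_{P^*}1_{i_\nu}\rangle$ all vanish only if the cut isolates the remaining row, and then $\beta(S)\ne0$. So the cut condition holds for all but finitely many $c$. Fix such a $c$.

The value of $(\nabla_{ij}z^\nu)^2$ depends only on $i$, so (4.1) holds with $s^*=0$ for a suitable $\eta_*$. By Lemma 7, every solution has $D_Pz^\nu=D_{P^*}z^\nu$, and hence $D_P1_{i_\nu}=D_{P^*}1_{i_\nu}$. This says that $P$ and $P^*$ agree in row $i_\nu$. The column sums determine the remaining row, so $P=P^*$. Lemma 8 now applies with $\ell=|I||J|$.

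*(b)* Here $|I|,|J|\ge3$. Let $d=T-1$. Choose distinct rows $i_1,\dots,i_d$ and distinct columns $j_1,\dots,j_d$, avoiding one row with the largest sum and one column with the largest sum. Then $m_{i_\nu}<\frac12$ and $n_{j_\nu}<\frac12$. Let $Z$ consist of the $d$ cells $(i_\nu,j_\nu)$.

By the supply-demand theorem [5], there is a nonnegative matrix with margins $m,n$ that vanishes on $Z$ provided that $m_{i_\nu}+n_{j_\nu}\le\sum_im_i$ for each $\nu$. These inequalities are strict, so we may first set aside a small amount for every other cell. Hence the convex set
$$
\mathcal P=\{P: AP=\beta,\ P=0\text{ on }Z,\ P>0\text{ off }Z\}
$$
is nonempty.

Let $I'$ and $J'$ be the rows and columns not chosen. For $P\in\mathcal P$, let $P'$ be its restriction to $I'\times J'$. We choose $P^*\in\mathcal P$ so that
$$
\big(A(P^*)'\big)(S)\ne0\quad\text{for every nonempty proper }S\subset I'\cup J'. \tag{4.3}
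$$
To see that this is possible, note that each condition in (4.3) excludes the zero set of an affine function on $\mathcal P$. It is enough to check that none of these functions vanishes identically. If $S$ separates two rows $i,i'\in I'$, then moving mass around the rectangle $\{i,i'\}\times\{j_1,j\}$, with $j\in J'$, changes its value. The case of two separated columns is symmetric. Otherwise $S$ is $I'$ or $J'$, and the value is nonzero.

Now put
$$
z^\nu=1_{i_\nu}+\gamma\,1_{j_\nu}+c\,1_I,\qquad\gamma>0 .
$$
The numbers $\langle1_S,D_{P^*}1_{i_1}\rangle$ and $\langle1_S,D_{P^*}1_{j_1}\rangle$ both vanish only if $S$ or its complement is $\{i_1\}\cup(J\setminus\{j_1\})$. In that case $|\beta(S)|=1-m_{i_1}-n_{j_1}>0$. So the cut condition holds for almost all $(\gamma,c)$. Fix such a pair.

The value of $(\nabla_{ij}z^\nu)^2$ is a function of $i$ plus a function of $j$, except that $2\gamma$ is subtracted at the cell $(i_\nu,j_\nu)$. Thus (4.1) holds for a suitable $\eta_*$, with $s^*=-2\gamma$ on $Z$ and $s^*=0$ elsewhere.

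By Lemma 7, every solution has $P=0$ on $Z$ and
$$
D_P(1_{i_\nu}+\gamma1_{j_\nu})=D_{P^*}(1_{i_\nu}+\gamma1_{j_\nu}).
$$
The coordinate of the left side at a column $j\ne j_\nu$ is $-P_{i_\nu j}$. At a row $i\ne i_\nu$ it is $-\gamma P_{ij_\nu}$. Hence $P=P^*$ outside $I'\times J'$.

It follows that $P'$ has the same margins as $(P^*)'$. By (4.3), its support connects $I'\cup J'$, and so it has at least $|I'|+|J'|-1$ cells. The number of zeros of $P$ is therefore at most
$$
d+(|I'|-1)(|J'|-1)=(T-1)+(|I|-T)(|J|-T).
$$
Lemma 8 completes the proof. $\square$

## 5 Limits of the EM Algorithm

The EM algorithm keeps a positive matrix positive at every step. We show that the zeros predicted by Theorem 2 nevertheless appear in the limit.

**Theorem 9** *For any data, the iterates of (2.1) converge to a stationary matrix from every positive starting matrix. For data that are regular as in Theorem 2, the limit has $T$-independent support for Lebesgue-almost every positive starting matrix.*

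The proof combines two standard methods. The first is the following result [1, Theorem 3.2]. Let $\Phi$ be real analytic on Euclidean space, and let $(\zeta^k)$ be a bounded sequence satisfying
$$
\Phi(\zeta^{k+1})-\Phi(\zeta^k)\ge c\,|\nabla\Phi(\zeta^k)|\,|\zeta^{k+1}-\zeta^k| \tag{5.1}
$$
for some $c>0$. Suppose that $\Phi(\zeta^{k+1})=\Phi(\zeta^k)$ only when $\zeta^{k+1}=\zeta^k$. Then the sequence converges. The second method is the argument for avoiding saddle points used in [10].

**Proof.** Let $\Lambda^{(k)}$ be the iterates. Put $\zeta^k_e=(\lambda^{(k)}_e)^{1/2}$ and $\Phi(\zeta)=L((\zeta_e^2))$. After the first step, the iterates lie in the compact set on which $A\Lambda=\bar b$ and $L\ge L(\Lambda^{(0)})$. The functions $\pi_e$ are bounded there.

Write $\Lambda$ and $\Lambda'$ for consecutive iterates. The EM inequality [3] gives
$$
\log\frac{L(\Lambda')}{L(\Lambda)}\ge T\sum_e\Big(\lambda'_e\log\frac{\lambda'_e}{\lambda_e}-\lambda'_e+\lambda_e\Big)\ge T|\zeta^{k+1}-\zeta^k|^2 .
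$$
By (2.1),
$$
\frac{\partial\log\Phi}{\partial\zeta_e}(\zeta^k)=2T\zeta_e^k(\pi_e-1)=2T(\sqrt{\pi_e}+1)(\zeta^{k+1}_e-\zeta^k_e).
$$
These two facts give (5.1) and the accompanying condition, so the iterates converge.

The limit is a fixed point with positive likelihood. If $\pi_e>1$ there, then $\lambda_e^{(k)}$ is positive for all $k$ and eventually grows geometrically, which is impossible. So the limit is stationary.

Now assume that the data are regular. Let $\mathcal Z=\ker A$ and $\mathcal A=\{\Lambda:A\Lambda=\bar b\}$. At a positive matrix,
$$
f'(\Lambda)=\frac1T\sum_t\operatorname{Cov}_\Lambda(Y\mid AY=b^t)\,\operatorname{diag}(\lambda_e)^{-1}.
$$
All observed margins are positive, and the vertices of a transportation polytope with integer margins are integer tables. Hence each covariance has range $\mathcal Z$ and is positive definite on $\mathcal Z$. If $\Delta\in\mathcal Z$ and $f'(\Lambda)\Delta=0$, then $(\delta_e/\lambda_e)$ is orthogonal to $\mathcal Z$, so $\sum_e\delta_e^2/\lambda_e=0$.

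Thus $f$ is a submersion from the positive matrices to the positive part of $\mathcal A$, and it is a local diffeomorphism on the latter. Under both maps, preimages of null sets are null.

Let $\Lambda$ be stationary with $T$-dependent support $G$. The rational map $f$ is smooth near $\Lambda$. The matrices supported in $G$ form an invariant subspace for $f'(\Lambda)$, on which
$$
f'(\Lambda)=\mathrm{Id}+T^{-1}\operatorname{diag}(\lambda_e)\,\mathsf H,
$$
where $\mathsf H$ is the Hessian of $\log L$ in the coordinates $G$. By Theorem 2, $\mathsf H$ has a positive eigenvalue. Hence $f'(\Lambda)$ has an eigenvalue greater than one. Its eigenvector lies in $\mathcal Z$, because $f$ takes its values in $\mathcal A$.

Split $\mathcal Z=\mathcal Z_0\oplus\mathcal Z_1$ according to the eigenvalues of modulus at most one and greater than one. Choose norms in which the smallest expansion factor on $\mathcal Z_1$ exceeds both $1$ and the largest expansion factor on $\mathcal Z_0$. Take a small closed ball about $\Lambda$ in $\mathcal A$.

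Suppose that the difference of two points of the ball has a $\mathcal Z_1$-component at least as large as its $\mathcal Z_0$-component. Then the same is true of their images, and the $\mathcal Z_1$-component grows by a fixed factor greater than one. So the closed set of points whose orbits remain in the ball meets each translate of $\mathcal Z_1$ at most once. By Fubini's theorem, this set is null.

The interiors of countably many such balls cover all stationary matrices with $T$-dependent support. An orbit converging to one of these matrices eventually enters one of the corresponding null sets. The starting points of such orbits therefore form a null set. $\square$

## 6 An Example

Consider the heavy-traffic model with $|I|=|J|=4$. Corollary 3 and Theorem 6 give the following bounds on the number of positive entries of a local maximum.

| Periods $T$ | At most (probability tending to one) | At least (probability bounded away from zero) |
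|---|---|---|
| 2 | 12 | 11 |
| 3 | 15 | 13 |
| 4 | 16 | 16 |

Three periods supply $21$ free counts for $16$ parameters, and still some route is estimated to carry nothing.

For $T=2$, the construction in Theorem 6(b) produces patterns such as
$$
\begin{bmatrix}0&*&*&*\\ *&*&*&0\\ *&0&*&*\\ *&0&0&*\end{bmatrix}.
$$
Here the total on the first input and the total on the first output move in opposite directions from one period to the next. This forces the corner entry to vanish, and in the limit it determines the rest of the first row and column. The remaining block must contain a spanning tree.

The matroid condition says more than the total count. In a $5\times5$ matrix, take two $3\times3$ blocks that share one cell, and delete that cell. The remaining $16$ cells meet the bound $T(|I|+|J|-T)=16$ for $T=2$. But each block carries a nonzero solution of (1.1), and for generic $x_i,y_j$ a nonzero combination of the two vanishes at the shared cell. This set is therefore $2$-dependent (compare [8]). With probability tending to one, it is not the support of any two-period local maximum.

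## 7 Concluding Remarks

In heavy traffic, the support of an estimate based on $T\ge2$ periods is constrained by the matroid of matrices of rank $T$. The number of periods needed for a positive estimate to have non-vanishing probability is exactly $\min(|I|,|J|)$. With fewer periods, some of the estimated zeros are forced by the method, whatever the true flows are.

Two questions remain. First, for $2\le T<\min(|I|,|J|)$ our upper and lower bounds on the largest support differ by $T-1$, and we have not determined the exact value. Second, the traffic level required in Theorem 2 depends on the numbers of channels in a way that we have not estimated. Our proofs do not apply to light traffic or to a single period, and we do not know whether the global maximum has $T$-independent support for arbitrary data.
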